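# Lower Bounds on Comparing Architectures by Examples in Decentralized Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ritsuka and Rudie showed that one decentralized architecture is at least as permissive as another exactly when there is a morphism between their decision graphs. When no morphism exists, their proof supplies a counterexample that copies the whole table of one fusion rule. We show that this cannot be substantially improved. For $n$ agents with $k$ local decisions and possibly partial fusion rules, the smallest collection of examples that settles all comparisons has $2^{\Theta(k^n)}$ members, when either parameter is fixed and the other grows. Arbitrary numerical measures of permissiveness do not help: for fixed $n$, $2^{(1+o(1))k^n}$ measures are necessary and sufficient. For total rules with two agents, the number of measures drops to $2^{\Theta(k)}$, but $2^{\Omega(k^2/\log^2 k)}$ examples are still needed.

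## 1 Introduction

A decentralized architecture is given by the rule that fuses local decisions into a global one. Well-known architectures include the conjunctive [2, 3], the disjunctive [4] and the inference-based [6]. To show that one of them does not subsume another, one exhibits a problem that only the second solves, as Yoo and Lafortune [5] did for conjunction and disjunction.

Ritsuka and Rudie [1] replaced the search for such examples with a search for a morphism of decision graphs. Their proof turns each fusion rule into an observation problem, and this problem defeats every rule that does not subsume the given one. With $n$ agents and $k$ decisions, the method thus uses up to $3^{k^n}$ examples, each with up to $k^n$ strings. One could hope to improve on it in three ways:

1. A small collection of well-chosen examples might settle all comparisons.
2. Each comparison might be settled by an example with a short description, such as a small automaton generating an infinite language.
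3. A few numbers might measure the capacity of a rule. It is noted in [1] that the size of the rule's domain is not enough.

This paper rules out all three in general. The table gives the base-2 logarithm of the number of measures or examples needed, where $n,k\ge2$.

| Fusion rules | Numerical measures | Examples |
|---|---|---|
| all, $n$ fixed, $k\to\infty$ | $(1+o(1))k^n$ | $\Theta(k^n)$ |
| all, $k$ fixed, $n\to\infty$ | $\Theta(k^n)$ | $\Theta(k^n)$ |
| total, $n=2$, $k\to\infty$ | $\Theta(k)$ | from $\Omega(k^2/\log^2k)$ to $k^2$ |

The lower bounds allow infinite and non-regular examples, arbitrary observation functions, and uncomputable measures. For fixed $n$ and a fixed alphabet of at least $2n$ events, we also show that a smallest counterexample has $\Theta(k^n/\log k)$ states in the worst case.

We know of no earlier lower bounds on these quantities. Yin [8] proved that solvability is undecidable for the two-agent XOR rule, which concerns the cost of evaluating a single example. Permissiveness is a homomorphism order, and the homomorphism order of graphs is known to contain every countable order [11, 12]. Our question is how much fits into structures of a given size. The closest quantitative work we know is on logical queries. Arias and Khardon [13] found exponentially long chains and large branching among clauses of bounded size, and ten Cate and Dalmau [14] determined when a single conjunctive query is characterized by few examples.

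Several of our tools are borrowed. The least number of measures is the order dimension of Dushnik and Miller [9]. We bound it from below with their standard example, indexed by sets as in fooling-set arguments [15], and from above with a sampling argument in the manner of Füredi and Kahn [10]. Fixing vertices with a rigid substructure is a standard device [11]. For total rules, we make one rule solve every problem that two others both solve. This resembles the "agree" task in communication complexity [16] and the product phenomenon behind the counterexamples to Hedetniemi's conjecture [17], although we use no result from either.

The paper is organized as follows.

- Section 2 recalls the morphism criterion and states the problem.
- Section 3 proves the bounds for arbitrary rules and derives the size of counterexamples.
- Section 4 treats total rules, which need a different argument.

## 2 Decentralized Problems as Tests

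Throughout, $n,k\ge2$, logarithms are to base 2, and $[m]=\{0,\dots,m-1\}$.

**Definition 1 (Fusion Rule).** A *fusion rule* is a partial function $f\colon D_1\times\dots\times D_n\to\{0,1\}$, where $D_i$ is the finite nonempty set of decisions of agent $i$. A tuple of decisions is a *cell*. We write $\mathcal F(n,k)$ for the class of rules with all $|D_i|\le k$, and $\mathcal T(n,k)$ for the total rules among them.

**Problem 1 (Decentralized Observation Problem).** Given languages $K\subseteq L\subseteq\Sigma^*$ and observation functions $P_1,\dots,P_n$, a rule $f$ *solves* the problem if there are local decision functions $\alpha_i$ such that, for all $s\in L$,
$$f(\alpha_1P_1(s),\dots,\alpha_nP_n(s))=\begin{cases}1&\text{if }s\in K,\\0&\text{if }s\in L-K.\end{cases}$$

Write $f\le g$ if $g$ solves every problem that $f$ solves. Call $f$ and $g$ *equivalent* if also $g\le f$. A *counterexample* to $f\le g$ is a problem solved by $f$ and not by $g$.

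**Definition 2 (Morphism).** A *morphism* from $f$ to $g$ is a tuple $\psi=(\psi_1,\dots,\psi_n)$ of maps, where $\psi_i$ sends agent $i$'s decisions in $f$ to its decisions in $g$, such that $g(\psi(c))=f(c)$ whenever $f(c)$ is defined.

This is the decision graph morphism of [1], written agent by agent.

**Theorem 1 ([1]).** *We have $f\le g$ if and only if there is a morphism from $f$ to $g$.*

Indeed, a morphism converts solutions for $f$ into solutions for $g$. For the converse, let $\Pi_f$ be the problem with one string for each cell $c$ in the domain of $f$. Agent $i$ observes $c_i$, and the string is in $K$ when $f(c)=1$. Then $f$ solves $\Pi_f$, and a solution of $\Pi_f$ with $g$ gives a morphism.

**Problem 2 (Cost of Comparison).** Given a class $\mathcal C$ of rules, determine the following two numbers.

- $\tau(\mathcal C)$ is the least size of a *test suite*: a set of observation problems containing a counterexample for every pair $f\not\le g$ in $\mathcal C$.
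- $\dim(\mathcal C)$ is the least number of *measures* $\mu_j\colon\mathcal C\to\mathbb R$ such that $f\le g$ exactly when $\mu_j(f)\le\mu_j(g)$ for all $j$.

Whether a rule solves a given problem is a measure with values 0 and 1, so $\dim\le\tau$. Duplicating a decision gives an equivalent rule and preserves totality, so we may count rules on $[k]^n$ only. The problems $\Pi_f$ therefore give
$$\dim\mathcal F(n,k)\le\tau(\mathcal F(n,k))\le3^{k^n},\qquad \tau(\mathcal T(n,k))\le2^{k^n}.\tag{1}$$

**Example 1.** Let $L=\{ab,a,b\}$ and $K=\{ab\}$, where agent 1 observes only $a$ and agent 2 only $b$. Conjunction solves this problem. Disjunction does not, because the strings $a$ and $b$ force both agents to decide 0 on $ab$. Exchanging $K$ with $L-K$ gives a counterexample in the other direction. Thus $\dim=\tau=2$ for the class $\{\wedge,\vee\}$.

A control problem in which all $n$ agents control each controllable event is solvable exactly when an associated family of observation problems is [1, 7]. The proofs of our lower bounds on $\tau$ therefore also apply to suites of such control problems.

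## 3 Tight Bounds on Comparing Arbitrary Fusion Rules

Our first result shows that the first bound in (1) has the right order of exponent.

**Theorem 2.** *We have $\log\dim\mathcal F(n,k)\le k^n+O(nk\log k)$. Moreover,*
$$\dim\mathcal F(n,k)\ge\frac{2^M}{M+1}$$
*in each of the following cases:*

1. *$n\ge5$ and $M=k^{n-4}$;*
2. *$m=k-4\lceil\log k\rceil-3$ is at least 2, and $M=m^n$.*

*Hence $\log\dim\mathcal F(n,k)$ and $\log\tau(\mathcal F(n,k))$ are $\Theta(k^n)$ when either parameter is fixed and the other grows. For fixed $n$, $\log\dim\mathcal F(n,k)=(1+o(1))k^n$.*

The lower bounds come from rules between which a morphism amounts to an element of a set difference.

**Definition 3 (Difference System).** A *difference system* on a finite set $U$ consists of rules $f_X$ and $g_Y$, for all $X,Y\subseteq U$, such that $f_X\le g_Y$ if and only if $X-Y\ne\emptyset$.

**Lemma 1.** *If $\mathcal C$ contains a difference system on $M$ elements, then $\dim(\mathcal C)\ge2^M/(M+1)$.*

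*Proof.* Consider the subsets of size $\lfloor M/2\rfloor$, of which there are at least $2^M/(M+1)$. Among them, $f_X\le g_Y$ exactly when $X\ne Y$. Each $X$ thus needs a measure $\mu$ with $\mu(f_X)>\mu(g_X)$. If one measure served two sets $X\neq Y$, we would have
$$\mu(f_X)>\mu(g_X)\ge\mu(f_Y)>\mu(g_Y)\ge\mu(f_X).\qquad\square$$

When there are many agents, three of them can be used to divide the table into layers.

**Lemma 2.** *For $n\ge5$, the class $\mathcal F(n,k)$ contains a difference system on $k^{n-4}$ elements.*

*Proof.* The first three agents have decisions $\{0,1\}$, and the others have decisions $\mathbb Z_k$. Write a cell as $(t,c)$ with $t\in\{0,1\}^3$ and $c\in\mathbb Z_k^{n-3}$. Let $U=\{c:\sum c_i=0\}$. The rules are defined on the following cells only.

| $t$ | Value | Condition in $f_X$ | Condition in $g_Y$ |
|---|---|---|---|
| 111 | 0 | $c=0$ | any $c$ |
| 011 | 1 | $\sum c_i=0$ | $\sum c_i=0$ |
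| 101 | 1 | $\sum c_i=1$ | $\sum c_i=1$ |
| 110 | 1 | $c=0$ | $-c\in U-Y$ |
| 000 | 1 | $c\in U-X$ | $c\ne0$ |

If $s\in X-Y$, then $(t,c)\mapsto(t,c-s)$ is a morphism.

Conversely, take a morphism. By the first row, each of the first three agents fixes the decision 1. By the next three rows, each of them also fixes 0. So the morphism has the form $(t,c)\mapsto(t,\psi(c))$.

Since $n-3\ge2$, for every coordinate $i$ and every $a\in\mathbb Z_k$ there is $c\in U$ with $c_i=a$. Apply the second row to $c$, and the third to $c$ with coordinate $i$ increased by one. This gives $\psi_i(a+1)=\psi_i(a)+1$. Hence $\psi(c)=c-s$ for some fixed $s$. The fourth row gives $s\in U-Y$, and the fifth gives $s\in X$. $\square$

When $n$ is fixed, no agent can be spared. We spend $O(\log k)$ decisions of each agent instead.

**Lemma 3.** *Let $m\ge2$ and $\ell=\lceil\log m\rceil$. Then $\mathcal F(n,m+4\ell+3)$ contains a difference system on $[m]^n$.*

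*Proof.* Agents are numbered cyclically, and $a[j]$ denotes bit $j\in[\ell]$ of $a\in[m]$.

*The base.* Let $b=2\ell+2$. Let $B$ be the total rule on $[b]^n$ with value 1 exactly when $\sum d_i\le(n-1)(b-1)$. It has value 1 whenever some coordinate is 0, and value 0 at $(b-1,\dots,b-1)$.

The only morphism from $B$ to itself is the identity. To see this, take decisions $d<d'$ of one agent, and let the other coordinates sum to $(n-1)(b-1)-d$. Then $d$ gives 1 and $d'$ gives 0. So a morphism permutes each agent's decisions, and therefore preserves the number of 0-cells through each decision. That number is strictly increasing in the decision.

*Tags.* Name the base decisions $0$, $\mathsf P$ and $t_{j,\beta}$, for $j\in[\ell]$ and $\beta\in\{0,1\}$. Both $f_X$ and $g_Y$ contain $B$. Their remaining decisions are called *outer*, and each carries a set of base decisions as *tags*.

If an outer decision $v$ of agent $i$ carries the tag $t$, we give value 0 to the cell with $v$ at $i$, $t$ at $i+1$ and 0 elsewhere. All other cells that mix base and outer decisions are undefined. Every agent has the following outer decisions.

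| Rule | Decision | Tags |
|---|---|---|
| $f_X$ | $p$ | $0,\mathsf P$ |
| $f_X$ | $r_a$, for $a\in[m]$ | $0$ and $t_{j,a[j]}$ for all $j$ |
| $g_Y$ | $p_a$, for $a\in[m]$ | $0,\mathsf P$ |
| $g_Y$ | $\mathrm{on}$ | all except $\mathsf P$ |
| $g_Y$ | $\mathrm{off}_{j,\beta}$ | all except $\mathsf P$ and $t_{j,1-\beta}$ |

So each agent has at most $b+m+1+2\ell=m+4\ell+3$ decisions. Call the $p_a$ *pointers*, and call $\mathrm{on}$ and the $\mathrm{off}_{j,\beta}$ *switches*.

*Outer cells.* The rule $f_X$ has value 1 on:

1. the cell $(p,\dots,p)$;
2. every cell with one coordinate $r_a$ and all others $p$;
3. the cells $(r_{c_1},\dots,r_{c_n})$ with $c\notin X$.

The rule $g_Y$ has value 1 on:

1. the cells $(p_{c_n},p_{c_1},\dots,p_{c_{n-1}})$ with $c\notin Y$;
2. every cell with a switch at one agent $i$ and pointers elsewhere, unless the switch is $\mathrm{off}_{j,\beta}$ and agent $i+1$ has a pointer $p_a$ with $a[j]=\beta$;
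3. every cell of switches other than $(\mathrm{on},\dots,\mathrm{on})$.

All other outer cells are undefined.

*From an element to a morphism.* Let $c\in X-Y$. Fix the base, and send the decision $p$ of agent $i+1$ to $p_{c_i}$. For agent $i$, send $r_{c_i}$ to $\mathrm{on}$, and send any other $r_a$ to $\mathrm{off}_{j,a[j]}$ for some $j$ with $a[j]\ne c_i[j]$. Tags are preserved. Cells of the first kind are preserved because $c\notin Y$, those of the second kind by the choice of $j$, and those of the third kind because $c\in X$.

*From a morphism to an element.* Let $\psi$ be a morphism. A 1-cell of $g_Y$ is entirely base or entirely outer. All cells of $B$ with 0 at agent $i$ are 1-cells, so the images of the other agents' base decisions are of the same kind as $\psi_i(0)$. As this holds for every $i$, the images of all base decisions are of one kind. They are not outer, since $B$ has a 0-cell and no outer cell has value 0. Hence $\psi$ is the identity on $B$.

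Every outer decision carries the tag 0, and no 0-cell of $B$ has a zero coordinate. So $\psi$ sends each outer decision to an outer decision carrying all of its tags. In particular, it sends the decision $p$ of agent $i+1$ to some $p_{c_i}$, and each $r_a$ to $\mathrm{on}$ or to some $\mathrm{off}_{j,a[j]}$.

The cell of the first kind gives $c\notin Y$. The cells of the second kind force $\psi_i(r_{c_i})=\mathrm{on}$ for every $i$. The cells of the third kind then give $c\in X$. $\square$

For the upper bound, we count the rules that one rule can subsume.

**Lemma 4.** *Suppose that $\mathcal C$ has at most $Q\ge 2$ equivalence classes, and that at most $\Delta$ classes are $\le$ any one rule. Then $\dim(\mathcal C)\le\lceil2e(\Delta+1)\ln Q\rceil$.*

*Proof.* Form a random set $S$ by including each class independently with probability $1/(\Delta+1)$. Let $\mu(g)=1$ if some member of $S$ is $\le g$, and $\mu(g)=0$ otherwise. This measure is monotone.

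If $f\not\le g$, then $S$ contains the class of $f$ and no class $\le g$ with probability at least $1/(e(\Delta+1))$. In that event $\mu(f)>\mu(g)$. With the stated number of independent measures, a given pair is missed with probability at most $Q^{-2}$. There are fewer than $Q^2$ such pairs. $\square$

*Proof of Theorem 2.* Lemmas 1–3 give the lower bounds. A rule $f\le g$ on $[k]^n$ is determined by its domain and a morphism to $g$. So Lemma 4 applies with $\Delta=2^{k^n}k^{nk}$ and $Q=3^{k^n}$, which gives the upper bound. The statements about $\tau$ follow from (1). $\square$

**Example 2.** Take ten agents with binary decisions. Lemma 2 gives $M=64$. Any list of examples or measures that determines the permissiveness order on $\mathcal F(10,2)$ has at least $2^{64}/65>10^{17}$ members.

We now turn to the size of a single counterexample. A *description scheme* is any partial map from bit strings to observation problems. It may depend on $n$ and $k$, but not on the two rules being compared. A problem *has $s$ states* if its observation functions are natural projections, and $L$ and $K$ are accepted by one deterministic $s$-state automaton with two sets of marked states.

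**Corollary 1.** *Fix $n$ and let $k\to\infty$.*

1. *Under any description scheme, some pair $f\not\le g$ in $\mathcal F(n,k)$ has no counterexample shorter than $(1-o(1))k^n$ bits.*
2. *Fix an alphabet of at least $2n$ events. The least $s$ such that every pair $f\not\le g$ in $\mathcal F(n,k)$ has a counterexample with at most $s$ states is $\Theta(k^n/\log k)$.*

*Proof.* If $t$ bits always suffice, there is a test suite with fewer than $2^{t+1}$ members. Theorem 2 gives the first claim.

At most $(s+1)^{s|\Sigma|}\,3^s\,2^{n|\Sigma|}$ problems have at most $s$ states. If they form a test suite, then $s\log(s+1)=\Omega(k^n)$, so $s=\Omega(k^n/\log k)$.

For the upper bound, realize $\Pi_f$ by writing each agent's decision in binary, using two events that only this agent observes. All strings then have length $T=n\lceil\log k\rceil$. We count states level by level, as in [18]. Prefixes of length $j$ with the same remaining table can be merged, so level $j$ needs at most $\min(2^j,3^{2^{T-j}})$ states.

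Let $h=\lfloor\log(T/2)\rfloor$. The last $h+1$ levels have at most $3^{T/2}$ states each. The other levels have at most $2^{T-h}\le4\cdot2^T/T$ states together. The total is $O(2^T/T)=O(k^n/\log k)$. $\square$

The problem $\Pi_f$ can be described in $\lceil k^n\log3\rceil$ bits. For fixed $n$, the worst-case length of the counterexample in [1] is thus optimal up to a factor of $\log3+o(1)$, where $\log 3<1.59$.

## 4 Nearly Tight Bounds on Comparing Total Fusion Rules

The rules of Section 3 leave many cells undefined. That cannot be avoided in a lower bound on measures, since total rules need far fewer measures. Nevertheless, with two agents they need almost as many examples as before.

**Theorem 3.** *As $k\to\infty$:*

1. *$\log\dim\mathcal T(2,k)=\Theta(k)$;*
2. *$\Omega(k^2/\log^2k)\le\log\tau(\mathcal T(2,k))\le k^2$.*

We view a two-agent rule as a matrix, with the decisions of agent 1 as rows and those of agent 2 as columns. A morphism cannot merge two unequal rows of a total rule, nor two unequal columns.

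*Proof of part 1.* A total rule $f\le g$ is equivalent to the submatrix of $g$ onto which it is mapped, since choosing preimages gives a morphism back. So Lemma 4 applies with $\Delta=4^k$ and $Q=2^{k^2}$.

For the lower bound, we build a total difference system on $[m]$ with at most $5m+6$ decisions. Let $N=4m+6$, and describe a column by the subset of rows $1,\dots,N$ on which it is 1. The *common* columns are:

- the sets $\{1,\dots,2j\}$, for $0\le j\le N/2$;
- the set of odd rows;
- the set $\{N\}$.

On these columns, the $N$ rows are distinct and each has at least two zeros. The common columns have distinct sizes and leave $2m+1$ sizes unused. Choose further columns $e_a^0,e_a^1$, for $a\in[m]$, with distinct unused sizes.

The rule $f_X$ has the common columns, the columns $e_a^1$ for $a\in X$, and the columns $e_a^0$ for $a\notin X$. It has one extra row, consisting of ones. The rule $g_Y$ has all the columns. For each $a\notin Y$ it has an extra row $p_a$, whose only zero is in column $e_a^0$.

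If $a\in X-Y$, sending the extra row to $p_a$ and fixing everything else is a morphism. Conversely, any morphism is injective on rows and on columns. A row with two zeros cannot go to any $p_a$, so rows $1,\dots,N$ are permuted and the extra row goes to some $p_a$ with $a\notin Y$. Each column keeps its size and is therefore fixed. Hence $e_a^0$ is not a column of $f_X$, which means $a\in X$. Lemma 1 completes the proof. $\square$

For part 2, we construct many pairs $f_x\not\le g_x$ such that $g_x$ solves every problem solved by both $f_x$ and some other $f_y$. Each agent will send its decision for $f_x$ together with a short label about its decision for $f_y$.

The rules $f_x$ are completions of a common matrix with entries $0$, $1$ and $*$. Say that two entries *clash* if one is 0 and the other is 1.

**Lemma 5.** *Let $m$ be sufficiently large, $b=\lceil20\log m\rceil$ and $\rho=\lceil\log b\rceil$. Let $D$ be a disjoint union $Z\cup\{p\}\cup A\cup R$ with $|Z|=b$, $|A|=m$ and $|R|=4m$. There is a matrix $F\colon D\times D\to\{0,1,*\}$, with stars only in $A\times A$, such that both $F$ and its transpose have the following properties.*

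- **T-1:** *Each row in $A$ has at least $m/4$ stars.*
- **T-2:** *Any two distinct rows clash in at least one column of $Z$, at least $m/8$ columns of $A$, and at least $m/8$ columns of $R$.*
- **T-3:** *If $\sigma_1,\sigma_2\colon Z\to D$ are injective and $F(\sigma_1z,\sigma_2z')$ does not clash with $F(z,z')$ for any $z,z'\in Z$, then both maps fix $Z$ pointwise.*
- **T-4:** *For each column $j\in A$ there is a set $R_j\subseteq R$ of $3\rho$ rows such that any two distinct columns in $Z$ clash in some row of $R_j$. Each row belongs to at most $\rho$ of these sets.*

A random matrix has these properties. The verification is in the Appendix.

Let $W$ be the set of starred cells. For $x\in\{0,1\}^W$, let $f_x$ be the total rule obtained by filling in the stars with $x$.

**Definition 4 (Labelled Rule).** A row of $g_x$ is a pair $(d,\lambda)$, where $d\in D$ and the *label* $\lambda$ is:

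- an element of $D$, if $d\in Z$;
- an element of $A$, if $d=p$;
- an element of $\{\mathrm{on},\mathrm{off}\}\cup Z$, if $d\in A$;
- a bit $\lambda(j)$ for each $j$ with $d\in R_j$, if $d\in R$.

Columns $(e,\mu)$ are defined in the same way from the transpose. The cell $((d,\lambda),(e,\mu))$ is *flipped* in the following cases, and in the transposes of C-2, C-3 and C-4.

- **C-1:** $d,e\in Z$, and $F(\lambda,\mu)$ clashes with $F(d,e)$.
- **C-2:** $e\in Z$, $\mu\in A$, $d\in R_\mu$, and $\lambda(\mu)\ne F(d,e)$.
- **C-3:** $d\in A$, $e\in Z$, and $\lambda=\mu=e$.
- **C-4:** $d\in A$, $e=p$, $\mu=d$, and $\lambda=\mathrm{off}$.
- **C-5:** $d=e=p$, and $(\mu,\lambda)\notin W$.
- **C-6:** $(d,e)\in W$, and $\lambda=\mu=\mathrm{on}$.

The value of $g_x$ is $1-f_x(d,e)$ on flipped cells and $f_x(d,e)$ on all others.

Neither the decisions of $g_x$ nor its flipped cells depend on $x$. Each agent has at most
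$$\kappa=b|D|+m+m(b+2)+4m\,2^\rho=O(m\log m)$$
decisions.

We first show that agents who hold two solutions can avoid every flipped cell.

**Lemma 6.** *If $x\ne y$, every problem solved by both $f_x$ and $f_y$ is solved by $g_x$.*

*Proof.* Choose $(a_1,a_2)\in W$ at which $x$ and $y$ differ. Suppose that on some observation agent 1 decides $d$ in the solution for $f_x$, and $d'$ in the solution for $f_y$. It now decides $(d,\lambda)$, with $\lambda$ chosen as follows.

- If $d\in Z$, then $\lambda=d'$.
- If $d=p$, then $\lambda=a_2$.
- If $d\in R$, then $\lambda(j)=f_y(d',j)$.
- If $d\in A$ and $d'\ne d$, then $\lambda$ is a column of $Z$ in which rows $d$ and $d'$ clash. One exists by T-2.
- If $d\in A$ and $d'=d$, then $\lambda$ is on when $d=a_1$ and off otherwise.

Agent 2 acts symmetrically, with $a_1$ and $a_2$ exchanged.

Take a string of $L$, and let $(d,e)$ and $(d',e')$ be its cells in the two solutions. Both have the correct value, so
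$$f_x(d,e)=f_y(d',e').\tag{2}$$
It suffices to show that the new cell is not flipped.

In C-1 we have $(\lambda,\mu)=(d',e')$, so a clash contradicts (2). In C-2 we have $\lambda(\mu)=f_y(d',e')$, which equals $F(d,e)$ by (2). In C-3 we have $e'=e$ and rows $d,d'$ clash in column $e$, again contradicting (2).

In C-4 we have $d=\mu=a_1$, but that row never takes the label off. In C-5 we have $(\mu,\lambda)=(a_1,a_2)$, which is in $W$. In C-6 we have $(d,e)=(d',e')=(a_1,a_2)$, where (2) fails. The transposed cases are symmetric. $\square$

Next we show that one solution alone is not enough, for most $x$.

**Lemma 7.** *For sufficiently large $m$, at least half of all $x\in\{0,1\}^W$ satisfy $f_x\not\le g_x$.*

*Proof.* Given maps $\psi=(\psi_1,\psi_2)$ from the decisions of $f_x$ to those of $g_x$, let $\sigma_i(d)\in D$ be $\psi_i(d)$ with its label removed. We show that, for most $x$, every morphism has $\sigma$ equal to the identity. We then show that no choice of labels works.

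*Step 1: few decisions in $A$ move.* Fix the restrictions of $\psi_1,\psi_2$ to $A$. There are at most $\kappa^{2m}$ choices. Suppose that $\sigma_1$ or $\sigma_2$ moves at least $m/20$ elements of $A$. By T-1, at least $m^2/80$ cells $c\in W$ have $\sigma(c)\ne c$. For each of them, a morphism requires
$$x_c=f_x(\sigma(c))\oplus\varepsilon_c,$$
where $\varepsilon_c$ records whether $\psi(c)$ is flipped and does not depend on $x$.

The cycles of $\sigma$ among these cells are disjoint and have length at least two. Discard one cell from each cycle. At least $m^2/160$ cells remain, and following $\sigma$ determines their bits from the other bits of $x$. So the equations hold for at most a fraction $2^{-m^2/160}$ of all $x$.

Since $\kappa^{2m}2^{-m^2/160}\to0$, at least half of all $x$ have the following property: every morphism $f_x\to g_x$ moves fewer than $m/20$ elements of $A$ for each agent. Fix such an $x$, and suppose that $\psi$ is a morphism.

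*Step 2: at most $b$ rows and $b$ columns move.* Suppose $\sigma_1(d)\ne d$. If rows $d$ and $\sigma_1(d)$ clash in a column $e$ fixed by $\sigma_2$, then $\psi(d,e)$ must be flipped. By T-2 and Step 1, this happens for more than $m/8-m/20>1$ columns $e\in A$.

Only three cases flip a cell whose column lies over $A$. Case C-6 does not apply, because a clashing entry is not a star. The transpose of C-4 applies to at most one $e$. So the transpose of C-3 applies, and $\psi_1(d)=(z,z)$ for some $z\in Z$. The rows of $f_x$ are distinct by T-2, so $\psi_1$ is injective and at most $b$ rows move. The same holds for columns.

*Step 3: nothing moves.* Suppose again that $\sigma_1(d)\ne d$. By T-2 and Step 2, the cell $\psi(d,e)$ is flipped for at least $m/8-b$ columns $e\in R$ fixed by $\sigma_2$. Only the transpose of C-2 can flip such a cell. For the given row $\psi_1(d)$, it concerns at most $3\rho$ elements of $R$. This is a contradiction for large $m$. Columns are symmetric.

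*Step 4: no labels work.* Now $\psi$ only attaches a label $\lambda_d$ to each row $d$ and a label $\mu_e$ to each column $e$, and no resulting cell is flipped.

We claim that the columns in $Z$ have distinct labels. Suppose that $e\ne e'$ in $Z$ both have label $j$.

- If $j\in A$, then by T-4 they clash in some row $d\in R_j$. The bit $\lambda_d(j)$ differs from one of $F(d,e)$ and $F(d,e')$, so C-2 applies.
- If $j\notin A$, then by T-2 they clash in some row $d\in Z$. Column $j$ has no stars, so $F(\lambda_d,j)$ clashes with one of these two entries, and C-1 applies.

This proves the claim, and rows are symmetric. By C-1 and T-3, we get $\lambda_z=\mu_z=z$ for all $z\in Z$. By C-3 and its transpose, every row and column in $A$ is then labelled on or off. By C-5, the cell $(\mu_p,\lambda_p)$ lies in $W$. By C-4 and its transpose, its row and column are both labelled on. So it is flipped by C-6, a contradiction. $\square$

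*Proof of Theorem 3, part 2.* The upper bound is in (1). For the lower bound, choose $m=\Theta(k/\log k)$ with $\kappa\le k$. By T-1 and Lemma 7, there are at least $2^{m^2/4-1}$ indices $x$ with $f_x\not\le g_x$, and all these rules lie in $\mathcal T(2,k)$.

A counterexample for two such indices $x\ne y$ would be solved by $f_x$ and $f_y$. By Lemma 6 it would be solved by $g_x$, which is impossible. So a test suite needs a different member for each index. $\square$

As in Corollary 1, it follows that under any description scheme, some pair of total two-agent rules needs a counterexample of $\Omega(k^2/\log^2k)$ bits.

## 5 Conclusion

The morphism criterion of [1] was motivated by the case-by-case nature of comparison by examples. Our bounds show that this nature is inherent. There are families of comparisons in which no example can be used twice, and they are so large that an example must carry about as much information as a fusion table. For possibly partial rules, numerical measures meet the same obstacle. For total two-agent rules, far fewer measures than examples are needed.

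Three gaps remain. For arbitrary rules and fixed $n$, we have placed the leading constant of $\log\tau$ only between $1$ and $\log3$. For total two-agent rules, the bounds on $\log\tau$ differ by a factor of $O(\log^2k)$. For total rules with more agents, adding idle agents preserves the lower bound $\Omega(k^2/\log^2k)$, and we do not know whether the true order is closer to $k^2$ or to $k^n$.

## Appendix

*Proof of Lemma 5.* Choose the entries of $F$ independently, uniformly from $\{0,1,*\}$ on $A\times A$ and uniformly from $\{0,1\}$ elsewhere. The distribution is invariant under transposition. So it suffices to show that each property holds with probability $1-o(1)$. Note that $|D|=O(m)$.

*T-1.* A row in $A$ has $m/3$ stars in expectation. By Hoeffding's inequality, it has fewer than $m/4$ with probability $e^{-\Omega(m)}$. Take a union bound over the rows.

*T-2.* Two given rows agree on all of $Z$ with probability $2^{-b}\le m^{-20}$. In each column of $A\cup R$ they clash independently with probability at least $2/9>1/8$. So the other two requirements fail with probability $e^{-\Omega(m)}$. There are $O(m^2)$ pairs of rows.

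*T-3.* Suppose that $\sigma=(\sigma_1,\sigma_2)$ moves $t\ge1$ decisions in total. There are at most $(2b|D|)^t$ such pairs of injections. At least $tb/2$ cells $c\in Z\times Z$ have $\sigma(c)\ne c$. By injectivity, each pair $\{c,\sigma(c)\}$ meets the pairs of at most two other cells, so we can choose at least $tb/6$ disjoint pairs.

These pairs clash independently, each with probability at least $1/3$. Hence none of them clashes with probability at most $(2/3)^{tb/6}\le m^{-1.9t}$. Finally,
$$\sum_{t\ge1}\bigl(2b|D|\,m^{-1.9}\bigr)^t=o(1).$$

*T-4.* Take $\lfloor4m/(3\rho)\rfloor$ disjoint groups of $3\rho$ rows from $R$. Call a group bad if two columns in $Z$ agree on it. A group is bad with probability at most $\binom b2 2^{-3\rho}\le1/(2b)$. By Markov's inequality, with probability $1-o(1)$ at most a tenth of the groups are bad. For large $m$, at least $\lceil m/\rho\rceil$ groups then remain. Use each of them as $R_j$ for at most $\rho$ columns $j\in A$. $\square$
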